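# The Fast-PD Guarantee in Almost-Linear Time for MRFs with Few Preferred Labels per Node

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fast-PD algorithm of Komodakis, Tziritas and Paragios approximates an MRF with $k$ labels within a factor $2\rho$, where $\rho=d_{\max}/d_{\min}$. Each of its outer iterations solves $k$ max-flow problems on the whole graph, whose size we call $M$. Suppose that, at every node, at most $s$ labels have a singleton cost below the node's maximum. All other labels remain allowed. We obtain the factor $(1+\varepsilon)2\rho$ deterministically, with a dual certificate, using max-flow problems of total size $O(Ms\log k\,(\log M+\varepsilon^{-2}))$. A randomized variant attains the factor $2\rho$ itself with total size $O(Ms^5\log^2(sM))$. For fixed $s$ and $\varepsilon$, and polynomially bounded integer data in list form, both run in almost-linear time, whatever the number of labels. In contrast, under the Strong Exponential Time Hypothesis, testing whether a given labeling has an improving expansion takes almost quadratic time even for $s=1$.

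**Key-words:** Markov Random Fields, Primal-Dual Algorithms, Graph Cuts, Approximation Algorithms

## 1 Introduction

Consider a graph $(V,\mathcal E)$ with $n$ nodes, $m$ edges and weights $w_{pq}\ge0$, together with a set $\mathcal L$ of $k\ge2$ labels. MRF optimization asks for a labeling $x$ that minimizes

$$E(x)=\sum_{p\in V}c_p(x_p)+\sum_{pq\in\mathcal E}w_{pq}\,d(x_p,x_q).\tag{1}$$

We assume $c_p\ge0$, $d(a,a)=0$, and $0<d_{\min}\le d(a,b)\le d_{\max}$ for $a\ne b$. No triangle inequality is needed. Put $\rho=d_{\max}/d_{\min}$ and $M=n+2m$.

The main theorem on Fast-PD [1, Theorem 2] says that its final primal-dual pair certifies the factor $2\rho$. It does not say how much computation is needed to reach that pair. Define the *work* of an algorithm as the total size of its max-flow problems, divided by $M$. One outer iteration of Fast-PD or of α-expansion [2] has work $\Theta(k)$.

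The other general methods that we know of share this factor $k$. The linear programs of [3, 4] have at least $km$ variables, and the moves of [5] range over all labels. The averaging argument of [6], applied to random expansions, gives the factor $(1+\varepsilon)2\rho$ with $k$ times a logarithmic number of cuts.

Work $O(\log k)$ is known in more limited settings. LogCut [7] has no such approximation guarantee, and the method of Gridchyn and Kolmogorov [8] labels only part of the graph. Isolating cuts [9] give the factor 2 for multiway cut.

Singleton potentials are often truncated, so that a node prefers a few labels and is indifferent among the rest. To measure this, put

$$D_p=\max_a c_p(a),\qquad L_p=\{a:c_p(a)<D_p\},\qquad s=\max\{1,\max_p|L_p|\}.$$

We call $L_p$ the *list* of $p$. Every instance has $s<k$, and the Potts model with $s=1$ is equivalent to multiway cut. A label may spread far beyond the nodes that list it, so its expansion cannot simply be restricted to those nodes. This leads to two questions:

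- Can the work depend on $s$ in place of $k$, up to logarithms?
- Can this be done while keeping the factor $2\rho$ and a dual certificate?

We answer both positively.

**Efficiency:** A deterministic algorithm, Sparse-PD, certifies the factor $(1+\varepsilon)2\rho$ with work $O(s\log k\,(\log M+\varepsilon^{-2}))$ on every graph (Theorem 1). For fixed $s$ and $\varepsilon$ and $k=\Theta(n)$, its max-flow problems have total size $O(M\log^2M)$, against $\Theta(nM)$ for a single outer iteration of Fast-PD. To our knowledge, no such bound was known even for $s=2$.

**Optimality:** The loss $1+\varepsilon$ can be removed by a randomized algorithm with work $O(s^5\log^2(sM))$ (Theorem 2).

**Image restoration:** For truncated quadratic singleton potentials on graphs of bounded degree, the factor $(1+\varepsilon)2\rho$ needs only work $O(\log^2k\,(\log M+\varepsilon^{-3}))$, even if the lists are long (Theorem 3).

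Three earlier ideas enter the algorithm. Merging candidates by taking their minimum singleton cost comes from branch-and-mincut [10]. Nestedness of minimum cuts is classical [11]. Charging for volume to keep a cut local comes from flow-based clustering [12]. The new step is a bound on the total gain of all merged labels (Lemma 2), which we combine with a primal-dual sweep that tolerates the volume charge.

Sec. 2 sets up the dual problem, sec. 3 describes Sparse-PD, and sec. 4 analyzes its efficiency. Sec. 5 gives the two extensions and sec. 6 concludes. Appendices A–C prove the three theorems.

## 2 The primal-dual setting

Let $W_{pq}=d_{\max}w_{pq}$, and let $\partial S$ be the total $W$-weight of the edges leaving $S\subseteq V$. For $g\in\mathbb R^V$, write $g(S)=\sum_{p\in S}g_p$. Let $c_a$ be the vector $(c_p(a))_{p\in V}$, and let $\operatorname{vol}(S)=\sum_{p\in S}(1+\deg p)$, so that $\operatorname{vol}(V)=M$.

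On the primal side we use the Potts energy

$$P(x)=\sum_pc_p(x_p)+\sum_{pq:\,x_p\ne x_q}W_{pq}\ \ge\ E(x),$$

whose minimum is denoted by $P^*$. We add an auxiliary label $\bot$ with $c_\bot=D$. Replacing $\bot$ everywhere by one fixed real label cannot increase $P$, and we do this on output. The analysis uses only that $0\le c_p(a)\le D_p$, with $c_p(a)=D_p$ for $a\notin L_p$.

On the dual side, call $h\in\mathbb R^V$ *feasible* if

$$h(S)\le c_a(S)+\partial S\qquad\text{for all labels }a\text{ and all }S\subseteq V.\tag{2}$$

By max-flow/min-cut, (2) holds exactly when there are balance variables $y_{pq}(a)=-y_{qp}(a)$ with $|y_{pq}(a)|\le W_{pq}$ and $h_p\le c_p(a)+\sum_qy_{pq}(a)$. These satisfy the relaxed dual constraint (5) of [1].

Summing (2) over the label classes of any labeling $x^*$ gives

$$h(V)\le\sum_pc_p(x_p^*)+2\rho\sum_{pq}w_{pq}d(x_p^*,x_q^*)\le2\rho\,E(x^*).\tag{3}$$

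It therefore suffices to find a labeling $x$ and a feasible $h$ with $P(x)\le(1+\varepsilon)h(V)$.

For $g\in\mathbb R^V$, define the *gain*

$$\gamma(g)=\max_{S\subseteq V}\,\{g(S)-\partial S\}\ge0.$$

Since $\partial$ is submodular, there is a unique smallest maximizer $T(g)$. It is empty exactly when $\gamma(g)=0$.

**Lemma 1.** *If $g\le g'$, then $T(g)\subseteq T(g')$. Given any $U\supseteq T(g)$, one max-flow problem of size $O(\operatorname{vol}U)$ computes $T(g)$.*

*Proof.* Let $F,F'$ be the two objectives and $T,T'$ their smallest maximizers. Then

$$F(T)-F(T\cap T')\le F(T\cup T')-F(T')\le F'(T\cup T')-F'(T')\le0.$$

So $T\cap T'$ maximizes $F$, and hence $T\subseteq T'$. For the second claim, merge $V\setminus U$ into the sink and take the minimum cut with the smallest source side. ∎

## 3 The Sparse-PD algorithm

Each node holds a *budget* $b_p\ge0$. A label acquires a set of nodes when their budgets pay for its singleton costs, its boundary, and a small charge proportional to its volume. These budgets are then reduced by a fraction $\eta$. Once every label has been served, the remaining budgets, less the charge, form a feasible dual solution.

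To avoid searching the whole graph for each label, we arrange the listed labels $\bigcup_pL_p$ as the leaves of a balanced binary tree. A tree vertex is identified with the set $A$ of labels below it, and has the cost vector

$$c_A=\min_{a\in A}c_a\quad\text{(coordinatewise)}.$$

The cut computed for $A$ gives a region $R_A$ that confines all cuts further down. Labels that occur in no list have the same costs as $\bot$ and are skipped.

> **SERVE**$(a,\pi,U)$:
> While the set $T=T(b-\pi-c_a)$, computed inside $U$, is nonempty, record $(a,T)$ and multiply $b_p$ by $1-\eta$ for all $p\in T$.
>
> **SWEEP**$(b,\delta,\eta)$:
> 1. Fix $\lambda_p=\delta\,b(V)\operatorname{vol}(\{p\})/M$ for all $p$.
> 2. SERVE$(\bot,\lambda,V)$.
> 3. From the root down, compute $R_A=T(b-2\lambda-c_A)$ inside the region of the parent of $A$ (inside $V$ for the root).
> 4. For each listed label $a$, SERVE$(a,2\lambda,R_{\{a\}})$.
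> 5. Return the records and the dual vector $b-2\lambda$.
>
> **Sparse-PD**$(\varepsilon)$:
> Start with the labeling $x$ of Lemma A.1 and $h=0$. While $P(x)>(1+\varepsilon)h(V)$:
> 1. Put $\varphi=1-h(V)/P(x)$, and let $\delta$ be the power of two in $(\varphi/32,\varphi/16]$.
> 2. Put $e_p=c_p(x_p)+\frac12\sum_{q:\,x_q\ne x_p}W_{pq}$, and run SWEEP$((1-\delta)e,\delta,1)$.
> 3. Give each recorded node the label of the first record that contains it.
> 4. Replace $h$ by the returned dual vector if the latter has a larger sum.

*Fig. 1: Pseudocode of Sparse-PD.*

**Theorem 1.** *For every instance of (1) and every $\varepsilon\in(0,1]$, Sparse-PD returns a labeling $x$ and a feasible $h$ with*

$$E(x)\le(1+\varepsilon)h(V)\le(1+\varepsilon)\,2\rho\min E.$$

*It is deterministic, makes $O(\log M+\varepsilon^{-1})$ sweeps, and has work*

$$O\big(\min\{\,s\log k\,(\log M+\varepsilon^{-2}),\ \ k\,(\log M+\varepsilon^{-1})\,\}\big).$$

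The proof is in Appendix A and rests on the next section.

## 4 Efficiency of Sparse-PD

The regions $R_A$ may overlap heavily, and they may consist mostly of nodes that list no label of $A$. Serving $\bot$ first nevertheless bounds their total volume, because one flow for $\bot$ then bounds the gains of all merged labels at once.

**Lemma 2.** *Let $b,\lambda\ge0$ satisfy $\gamma(b-\lambda-D)=0$. Let $\mathcal A$ be a family of nonempty label sets such that each list meets at most $\sigma$ of them. Then*

$$\sum_{A\in\mathcal A}\gamma(b-\lambda-c_A)\le\sigma\,b(V).$$

*In particular, one may take $\sigma=s$ if the sets are disjoint.*

*Proof.* Put $g=b-\lambda-D$. Give each node with $g_p>0$ a source arc of capacity $g_p$, and each other node a sink arc of capacity $-g_p$. The edges have capacities $W_{pq}$. Since $\gamma(g)=0$, a maximum flow saturates all source arcs.

Let $f_p$ be the net flow leaving $p$ along the edges of the graph. Then $f(V)=0$, and $f(S)\le\partial S$ for every $S$. Put $\beta=b-f$. If $g_p>0$, then $\beta_p=\lambda_p+D_p$. Otherwise $b_p\le\beta_p\le\lambda_p+D_p$. Thus

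$$0\le\beta\le\lambda+D,\qquad\beta(V)=b(V).$$

At a node whose list misses $A$, the vector $c_A$ equals $D_p$, so $\beta-\lambda-c_A$ is nonpositive there. Hence, for every $S$,

$$(b-\lambda-c_A)(S)-\partial S\le(\beta-\lambda-c_A)(S)\le\sum_{p:\,L_p\cap A\ne\emptyset}\beta_p .$$

Summing over $A$ counts each $\beta_p$ at most $\sigma$ times. ∎

Call $c_a(T)+\partial T$ the *cost* of a record $(a,T)$.

**Lemma 3.** *Let $\delta,\eta\in(0,1]$, and let $B>0$ and $B'$ be the total budgets before and after a sweep. Put $r=1$ if $\eta=1$, and $r=1+\eta^{-1}\ln(M/\delta)$ otherwise. Then:*

1. *The returned vector is feasible and has sum $B'-2\delta B$.*
2. *The records have total cost at most $(B-B')/\eta$.*
3. *The work is $O(\min\{kr,\ s\delta^{-1}(\log k+r)\})$.*

*Proof.* Budgets never increase, and $c_A\le c_{A'}$ whenever $A'\subseteq A$. By Lemma 1, every cut therefore lies inside the set in which it is sought.

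When SERVE ends for $a$, we have $\gamma(b-\pi-c_a)=0$, and this persists as the budgets fall. Since $\pi\le2\lambda$ and $\lambda(V)=\delta B$, claim 1 follows.

At the moment of recording,

$$c_a(T)+\partial T+\pi(T)<b(T),\tag{4}$$

and the total budget then falls by $\eta\,b(T)$. This gives claim 2.

The sets recorded for one label are nested and decreasing, by Lemma 1. By (4), the $j$-th of them satisfies

$$\delta B/M\le\lambda(T)<b(T)\le(1-\eta)^{j-1}B.$$

So $j\le r$, and each call of SERVE makes at most $r+1$ cuts. The tree has fewer than $2k$ vertices, which gives the bound $O(kr)$.

In step 3 we have $\gamma(b-\lambda-D)=0$, and

$$0\le(b-2\lambda-c_A)(R_A)-\partial R_A\le\gamma(b-\lambda-c_A)-\lambda(R_A).$$

For a family $\mathcal A$ of tree vertices as in Lemma 2, it follows that $\sum_A\lambda(R_A)\le\sigma B$. Equivalently,

$$\sum_{A\in\mathcal A}\operatorname{vol}(R_A)\le\sigma M/\delta.\tag{5}$$

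This applies with $\sigma=s$ to each depth of the tree, and also to the set of leaves. Each region is searched by at most two children, so step 3 has work $O(s\delta^{-1}\log k)$. Steps 2 and 4 have work $O(s\delta^{-1}r)$. ∎

There are at most $ns$ listed labels, so $\log k$ can be replaced by $\log(2ns)$ in these bounds.

### 4.1 Running time

For statements about time, we assume that the input consists of the weighted graph, the values $D_p$, the lists with their costs, and $d_{\max}$. All numbers are polynomially bounded integers.

After sorting the lists and preparing range-minimum queries on them, each max-flow problem can be built in time proportional to its size, up to logarithms. A max-flow problem with $m'$ arcs and integer capacities can be solved deterministically in time $m'^{\,1+o(1)}$ times a polynomial in their bit length [13]. For fixed $\varepsilon$, Sparse-PD therefore runs in time $(sM)^{1+o(1)}$.

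### 4.2 Why the stopping rule has to change

On a Potts MRF, Fast-PD stops only when no expansion lowers the energy [1, Theorem 3]. Short lists do not make this condition easy to test.

**Proposition 1.** *Assume the Strong Exponential Time Hypothesis. For no fixed $\alpha>0$ can one decide in time $O(M^{2-\alpha})$ whether a given labeling of a Potts MRF with $s=1$ has an improving expansion.*

*Proof.* Let $\mathcal X,\mathcal Y$ be families of $N$ nonempty subsets of a universe of size $O(\log^2N)$. Deciding whether some $Y\in\mathcal Y$ is contained in some $X\in\mathcal X$ is the orthogonal vectors problem. Under the hypothesis it needs time $N^{2-o(1)}$ [14].

Let $\nu_i$ be the number of sets in $\mathcal Y$ that contain the element $i$. Use a label $0$, one label for each $X\in\mathcal X$, and the following nodes:

- Each element $i$ is a node with zero costs.
- Each $Y\in\mathcal Y$ is a node, joined to its elements by unit edges. It pays $0$ for label $0$ and $|Y|-1$ for any other label.
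- Each pair $(X,i)$ with $i\in X$ is a node, joined to $i$ by a heavy edge. It pays $0$ for label $X$ and $\nu_i$ for any other label.

Then $s=1$ and $M=N^{1+o(1)}$. Start from the all-zero labeling, and let each heavy edge weigh more than its energy. An improving expansion then cuts no heavy edge.

Suppose an $X$-expansion moves the set $I$ of elements. The best choice for the node $Y$ costs

$$\min\{|Y\cap I|,\ |Y|-1+|Y\setminus I|\}=|Y\cap I|-\mathbf 1[Y\subseteq I].$$

The pair nodes save $\sum_{i\in I\cap X}\nu_i$. The best change in energy for this $I$ is thus

$$\sum_{i\in I\setminus X}\nu_i-\#\{Y:Y\subseteq I\}.$$

If some $Y$ is contained in $X$, this is negative for $I=X$. Otherwise every $Y\subseteq I$ meets $I\setminus X$, and the change is nonnegative for every $I$. ∎

## 5 Extensions

### 5.1 Removing the loss in the factor

With a small $\eta$, repeated sweeps produce a fractional labeling. It can be rounded with enough slack to absorb the errors of the sweeps (Appendix B).

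**Theorem 2.** *For every instance of (1), a randomized algorithm with work $O(s^5\log^2(sM))$ returns a labeling $x$ and a dual value $H$ that always satisfy*

$$E(x)\le H\le2\rho\min E.$$

*Under the input assumptions of sec. 4.1, its expected time is $s^{O(1)}M^{1+o(1)}$.*

### 5.2 Image restoration

The restoration experiment of [1] uses a truncated quadratic singleton potential, whose lists can contain most of the labels. There the regions are small for a second reason (Appendix C).

**Theorem 3.** *Let the graph have bounded degree, let $\mathcal L=\{0,\dots,k-1\}$, and let $c_p(a)=\min\{(I_p-a)^2,\theta^2\}$ with a common threshold $\theta\in(0,\infty]$. Then a deterministic algorithm attains the guarantee of Theorem 1, including the certificate, with work $O(\log^2k\,(\log M+\varepsilon^{-3}))$.*

## 6 Conclusions

When each node prefers few labels, the guarantee of Fast-PD can be certified with polylogarithmic work. The results are worst-case bounds, and we have not run experiments. The algorithms use $d$ only through $d_{\max}$, and their output need not be a local optimum for expansions. It remains open whether $s$ can be replaced by the average list size, and whether the exact factor $2\rho$ can be reached with work nearly linear in $s$.

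## Appendix A: Proof of Theorem 1 about Sparse-PD

We first construct the starting labeling.

**Lemma A.1.** *A labeling $x^0$ with $P(x^0)\le MP^*$ can be found without max-flows, in time nearly linear in $m+ns$.*

*Proof.* Call $t\ge0$ admissible if each connected component formed by the edges with $W_{pq}>t$ has a label that costs at most $t$ at all its nodes. Only nodes with $D_p>t$ restrict the choice, so admissibility can be tested by counting list entries in each component. It is monotone in $t$, so binary search over the singleton costs and the weights $W_{pq}$ finds the least admissible value among them.

The largest term in the Potts energy of an optimal labeling is admissible. The value $t$ found is therefore at most $P^*$. The associated labeling has energy at most $(n+m)t$. ∎

If $P(x^0)=0$, then $x^0$ is optimal and $h=0$ certifies it. We assume from now on that $P(x^0)>0$, and hence $P^*>0$.

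*Proof of Theorem 1.* The guarantee follows from the stopping rule, Lemma 3 and (3). It remains to count the sweeps.

Consider one sweep, and write $P=P(x)=e(V)$. Let $U$ be the union of the recorded sets, $x'$ the new labeling, and $h'$ the returned vector.

Take an edge that is cut by $x'$ and has an endpoint in $U$. The first record containing either endpoint cannot contain both, so the edge lies on its boundary. Cut edges with no endpoint in $U$ are paid for by $e(V\setminus U)$. Hence $P(x')$ is at most $e(V\setminus U)$ plus the cost of the records. By Lemma 3 that cost is at most $(1-\delta)e(U)$, so

$$P(x')\le P-\delta\,e(U).\tag{6}$$

The same lemma gives

$$h'(V)\ge(1-\delta)(P-e(U))-2\delta P\ge P-e(U)-4\delta P.\tag{7}$$

The relative gap $\varphi$ never increases, and one of two cases occurs:

- If $e(U)\le\varphi P/4$, then (7) and $\delta\le\varphi/16$ show that $\varphi$ is at least halved.
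- Otherwise, (6) and $\delta>\varphi/32$ give $P(x')\le(1-\varphi^2/128)P$.

By Lemma A.1, there are thus $O(\log M)$ sweeps with $\varphi>1/2$. Each has $\delta=\Theta(1)$.

When $\varphi\le1/2$, the second case multiplies $1-\varphi$ by at least $1+\varphi^2/128$, so it lowers $\varphi$ by at least $\varphi^2/256$. For each $j\ge1$, there are therefore $O(2^j)$ sweeps with $\varphi\in(2^{-j-1},2^{-j}]$. Each has work $O(\min\{k,\,2^js\log k\})$ by Lemma 3.

The algorithm has stopped once $\varphi\le\varepsilon/2$. Summing over $j$ gives all the stated bounds. ∎

## Appendix B: Proof of Theorem 2 about the exact factor

In this appendix SWEEP is run with all singleton costs doubled, which leaves the lists unchanged. Summing (2) over label classes shows that each returned vector $h$ satisfies $h(V)\le2P(x^*)\le2\rho E(x^*)$ for every real labeling $x^*$.

A *fractional labeling* gives each node a vector $u_p\ge0$, indexed by the labels and $\bot$, with $\|u_p\|_1\ge1$. Its cost is

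$$C(u)=2\sum_{p,a}c_p(a)u_p(a)+\sum_{pq}W_{pq}\|u_p-u_q\|_1.$$

The first lemma is a multiplicative-weights argument, organized in phases as in [15].

**Lemma B.1.** *For $\eta\le1/27$, work $O(s\eta^{-4}\log^2(sM/\eta))$ suffices to find a dual value $H\le2P^*$ and a fractional labeling $u$ with*

$$C(u)\le(1+9\eta)\max\{H,P^*\}.$$

*Proof.* Put $P_0=P(x^0)$ and $N=\lceil\eta^{-2}\ln(3Mn)\rceil$. Start with $b_p=P_0/(Mn)$. Repeat $N$ times: run SWEEP$(b,\eta,\eta)$, and then multiply the remaining budgets by $1+\eta$.

To keep the numbers short, set $b_p=0$ once $p$ has been recorded $N$ times, and start no further sweep if $b$ vanishes. Lemma 3 still applies, since its proof only needs each record to remove at least a fraction $\eta$ of each budget in its set. It gives the work bound.

Let $H$ be the largest sum of a returned dual vector, and put $K=\max\{H,P^*\}\le2P_0$. Let $B_t$ and $B_t'$ be the total budgets before and after sweep $t$. Then $B_1\le P^*\le K$, and

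$$B_{t+1}=(1+\eta)B_t'\le(1+\eta)(H+2\eta B_t).$$

By induction, $B_t\le(1+4\eta)K\le3P_0$ for all $t$. The records have total cost at most

$$\frac1\eta\sum_t(B_t-B_t')\le\frac{B_1}\eta+\sum_tB_t'\le N(1+5\eta)K.$$

Suppose $p$ is recorded $n_p<N$ times. Then all $N$ rounds were run, and its final budget satisfies

$$\frac{P_0}{Mn}(1+\eta)^N(1-\eta)^{n_p}\le3P_0.$$

Use $\ln(1+\eta)\ge\eta-\eta^2/2$, $-\ln(1-\eta)\le\eta/(1-\eta)$ and $\ln(3Mn)\le\eta^2N$. These give $n_p\ge(1-3\eta)N$.

Let $u_p(a)$ be the number of records $(a,T)$ with $p\in T$, divided by $(1-3\eta)N$. This is a fractional labeling, and

$$C(u)\le\frac{1+5\eta}{1-3\eta}K\le(1+9\eta)K.\qquad∎$$

The second lemma rounds with exponential clocks [16] after a nonlinear change of coordinates. A similar change underlies the generalized Kleinberg–Tardos schemes of [17].

**Lemma B.2.** *Put $\tau=1/(6s)$. A fractional labeling $u$ can be rounded to a random labeling $X$ with $\mathbb E\,P(X)\le(1-\tau/9)\,C(u)$.*

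*Proof.* Let $\psi(t)=\int_0^t\min\{t',\tau\}\,dt'$. For a vector $z\ge0$ with $\|z\|_1\ge1$, define

$$v_a=z_a+\psi(z_a),\qquad v_*=\Big[\frac\tau4+\frac\tau2\|z\|_1-\sum_a\psi(z_a)\Big]^+,\qquad Z=v_*+\sum_av_a.$$

Here $*$ is one extra index. Note that $Z\ge1+3\tau/4$.

Draw independent unit exponentials $\xi_i$, one for each index and shared by all nodes. Node $p$ puts $z=u_p$ and chooses the index $i$ that minimizes $\xi_i/v_i$. If $*$ is chosen, it takes the label $\bot$. Index $i$ is chosen with probability $v_i/Z$.

*Singleton terms.* Since $\psi(t)\ge\tau t-\tau^2/2$,

$$\sum_{a\in L_p}\psi(z_a)\ge\tau\sum_{a\in L_p}z_a-\frac\tau{12}.$$

Together with $\|z\|_1\ge1$, this gives $v_*\le\tau\sum_{a\notin L_p}z_a$. All labels outside $L_p$ cost $D_p$, and $v_a\le(1+\tau)z_a$. The expected singleton cost is thus at most $(1+2\tau)\sum_ac_p(a)z_a$. Finally, $1+2\tau\le2(1-\tau/9)$.

*Pairwise terms.* Raising only $v_i$ can change the choice only to $i$. The probability of this is the increase in $v_i/Z$, whose derivative is $(1-v_i/Z)/Z$.

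Move $z$ along the segment from $u_p$ to $u_q$, on which $\|z\|_1\ge1$. Subdividing the segment and changing one coordinate of $v$ at a time gives, in the limit,

$$\Pr[X_p\ne X_q]\le\int_0^1\frac1Z\sum_i|\dot v_i|\Big(1-\frac{v_i}Z\Big)dt.$$

With $\kappa=\psi'(z_a)\le\min\{\tau,v_a\}$, we have $|\dot v_a|=(1+\kappa)|\dot z_a|$ and

$$(1+\kappa)(1-v_a/Z)\le1+\kappa(1-1/Z)\le1+\tau(Z-1).$$

Also $|\dot v_*|\le\frac\tau2\|\dot z\|_1$ almost everywhere, because $0\le\psi'\le\tau$. The integrand is therefore at most $\|\dot z\|_1$ times

$$\frac{1+\tau/2+\tau(Z-1)}Z\le\frac{1+\tau/2+3\tau^2/4}{1+3\tau/4}\le1-\frac\tau9.$$

The first inequality holds because the left side decreases in $Z$. The second uses $\tau\le1/6$. Summing over nodes and edges proves the lemma. ∎

*Proof of Theorem 2.* Take $\eta=1/(1000s)$, so that $9\eta\le\tau/18$. The two lemmas give

$$P^*\le\mathbb E\,P(X)\le(1-\tau/18)\max\{H,P^*\}.$$

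Since $P^*>0$, the maximum must be $H$. By Markov's inequality, $P(X)\le H$ with probability at least $\tau/18$. Repeat the rounding until this happens, which takes $O(s)$ trials in expectation and no further max-flows. The output satisfies $E(x)\le H\le2P^*\le2\rho\min E$.

The work is that of Lemma B.1. All capacities have $(s\log M)^{O(1)}$ bits, and the support of $u$ is bounded by the total size of the max-flow problems. The clocks are generated only to the precision that their comparisons require. The time bound follows as in sec. 4.1. ∎

## Appendix C: Proof of Theorem 3 about image restoration

If $\theta=\infty$, replace it by a finite value that changes no cost. Take $D_p=\theta^2$, so that $L_p=\{a:|I_p-a|<\theta\}$. Use the tree of dyadic intervals of $\mathcal L$, with levels $0,\dots,J$, where $J=\lceil\log_2k\rceil$. Put $\zeta=\delta/(J+1)$.

Keep $\eta=1$, and replace steps 3 and 4 of SWEEP by the following three operations, performed for each level from the root down:

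1. For each interval $A$ of the level, serve its first label, with charge $2\lambda$, inside the region of its parent.
2. Multiply all budgets by $1-\zeta$.
3. For each $A$, compute $R_A=T(b-2\lambda-c_A)$ inside the region of its parent.

As before, $V$ is used for the root. Budgets only fall, so Lemma 1 justifies all these restrictions.

**Lemma C.1.** *At each level, $\sum_A\operatorname{vol}(R_A)=O(M/(\zeta\delta))$.*

*Proof.* Let $\ell$ be the dyadic length at this level. If $\theta<4\ell/\zeta$, each list meets $O(1/\zeta)$ intervals, and the derivation of (5) applies with $\sigma=O(1/\zeta)$.

Now suppose $\theta\ge4\ell/\zeta$. Let $a$ be the first label of $A$, and put $S=R_A$ and $Q=\partial S+2\lambda(S)\ge0$. Since $a$ was served before the budgets were scaled,

$$c_A(S)+Q\le b(S)\le(1-\zeta)\big(c_a(S)+Q\big).$$

Hence $\zeta c_a(S)\le(c_a-c_A)(S)$.

Put $t_p=\sqrt{c_p(a)}$. The function $\sqrt{c_p(\cdot)}$ is 1-Lipschitz, so $c_a-c_A$ is at most $2\ell t_p$ at $p$. Therefore

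$$\sum_{p\in S}t_p(\zeta t_p-2\ell)\le0.$$

Every term is at least $-\ell^2/\zeta$. A node with $|I_p-a|\ge4\ell/\zeta$ has $t_p\ge4\ell/\zeta$, and contributes at least $8\ell^2/\zeta$. So at least $8/9$ of the nodes of $S$ satisfy $|I_p-a|<4\ell/\zeta$.

The first labels of the intervals are spaced $\ell$ apart, so each node satisfies this inequality for $O(1/\zeta)$ intervals. Thus $\sum_A|R_A|=O(n/\zeta)$, and bounded degree gives the claim. ∎

*Proof of Theorem 3.* Every label is served at the last level, so the returned vector is feasible. By (4), the records still cost at most $(1-\delta)e(U)$, so (6) holds.

The scalings remove at most $\delta P$ of additional budget. Hence

$$h'(V)\ge(1-\delta)(P-e(U))-3\delta P\ge P-e(U)-4\delta P,$$

which is the final bound in (7). The count of sweeps in Appendix A is therefore unchanged.

By Lemma C.1, a sweep has work $O(\delta^{-2}\log^2k)$. Summing over the sweeps as in Appendix A gives $O(\log^2k\,(\log M+\varepsilon^{-3}))$. ∎
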